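# Locally Private Latent Dirichlet Allocation: How Many Words Is a Document Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated training of Latent Dirichlet Allocation (LDA), each of $N$ users holds a document of $M$ words and reports on it under local differential privacy (LDP). We ask how many of these words a private protocol can exploit, and whether it helps to send the model under training back to the users. We answer both questions for a fixed number $K$ of well-conditioned topics, a known symmetric Dirichlet parameter $\alpha$, and a pure privacy budget $\epsilon\le1$ per document. For a fixed vocabulary and $N\epsilon^2\ge M$, the optimal topic error has order $(N\epsilon^2M_{\rm eff})^{-1/2}$. With interaction, $M_{\rm eff}=M^{(1-\alpha)_+}$. In one round, $M_{\rm eff}=M^{(1-(K-1)\alpha)_+}$, apart from a logarithmic gap at $(K,\alpha)=(3,1/2)$. For $\alpha=1/K$, a document is thus worth $M^{1-1/K}$ words with feedback and $M^{1/K}$ words without it. We also determine the rates for fewer users and, when $N\epsilon^2\ge C_0V^3$, the optimal interactive dependence on the vocabulary size $V$. The protocols use one bit per user.

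## 1 Introduction

LDA (Blei, Ng, and Jordan 2003) describes each document as a mixture of a few shared topics. When the documents are private, the topics must be learned from randomized reports. FedLDA (Wang, Tong, and Shi 2020) does this with two distinctive devices. Each user samples $l$ of the $M$ word updates and divides the privacy budget among them. The collector also broadcasts the model under training, which the users take as a prior in their randomizers.

These devices raise two questions. *Under one privacy budget for the whole document, how many of its words can be made to count? Does broadcasting the current model increase that number?*

With a single topic the answers are known. Given enough users, all $M$ words count, and no feedback is needed (Acharya, Liu, and Sun 2023). That result relies on all users having nearly the same word distribution, and its authors leave general heterogeneous users open. In LDA the distributions of two users typically differ by a constant amount, however long their documents are.

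We show that both answers change, and that the Dirichlet parameter governs them. Throughout, the topics are well conditioned, $K$ and $\alpha$ are fixed and known, and $\epsilon\le1$. Our contributions are the following.

- We determine the minimax error of interactive protocols up to constants, jointly in $N$, $\epsilon$, $M$ and $V$, when $N\epsilon^2\ge C_0V^3$. The lower bound allows users to be queried repeatedly.
- For a fixed vocabulary, we determine the minimax error of one-round protocols. The bounds match up to constants, except for a factor $\log M$ at $(K,\alpha)=(3,1/2)$.
- We conclude that, for a fixed vocabulary, feedback gives a polynomial improvement exactly when $K\ge3$ and $\alpha<1$. Randomizing words separately under a divided budget gains nothing from long documents.

We first fix the model, then describe the protocols and state their guarantees, and finally discuss related work. All proofs are in the supplementary material at the end.

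## 2 Preliminaries

### Latent Dirichlet Allocation (LDA) Model

A topic matrix $\Phi$ is a $V\times K$ matrix whose columns $\phi_1,\dots,\phi_K$ are probability vectors. Each user independently draws $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, and then draws words $w_1,\dots,w_M$ independently from $\Phi\theta$. We assume $V\ge K\ge2$ and $M\ge3$.

Write $\|A\|$ for the largest $\ell_1$ norm of a column of $A$, and $|\cdot|$ for the Euclidean or Frobenius norm. The loss is $d(\Phi,\Phi')=\min_\Pi\|\Phi-\Phi'\Pi\|$, where $\Pi$ ranges over permutation matrices. For a fixed known $\lambda\in(0,1/4]$, the *well-conditioned* topic matrices are

$$\mathcal T_V(\lambda)=\{\Phi:\ \|\Phi x\|_1\ge\lambda\|x\|_1\text{ for all }x\in\mathbb R^K\}.$$

This class allows zero or very uneven word probabilities, and it does not require anchor words.

### Local Differential Privacy (LDP)

A protocol is a finite sequence of public messages from countable alphabets. The transcript so far and a public random seed determine the next speaker. The message may depend on these, on the speaker's document, and on the speaker's private coins.

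**Definition 1 ($\epsilon$-LDP).** *A protocol is $\epsilon$-LDP if $\Pr[\tau\mid x]\le e^\epsilon\Pr[\tau\mid x']$ for every seed, every transcript $\tau$, and all corpora $x,x'$ that differ in one document. It is one-round if each user sends one message that does not depend on other messages.*

Let $\mathcal R_{\rm int}$ be the infimum of $\sup_{\Phi\in\mathcal T_V(\lambda)}\mathbb E\,d(\hat\Phi,\Phi)$ over all $\epsilon$-LDP protocols and estimators. Let $\mathcal R_{\rm one}$ be the same infimum over one-round protocols. We assume $0<\epsilon\le1$ and $N\epsilon^2\ge1$.

Table 1: Notation for the rates, with $0<\kappa\le1$.

| Symbol | Definition |
|---|---|
| $n$ | $N\epsilon^2$ |
| $a$ | $\min\{\alpha,1\}$ |
| $b$ | $\min\{(K-1)\alpha,1\}$ |
| $s(\kappa)$ | $\max\{M^{-1/2},\,n^{-1/(2\kappa)}\}$ |
| $\rho_\kappa$ | $s(\kappa)^{1-\kappa}/\sqrt n=\max\{(nM^{1-\kappa})^{-1/2},\,n^{-1/(2\kappa)}\}$ |

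Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K,\alpha,\lambda$. Where the vocabulary is said to be fixed, they may also depend on its size.

## 3 Protocol Overview

Our protocols find a rough model and then repeatedly halve its error, using fresh users at every step. The vocabulary is fixed in this section.

**Local response.** A *query* is a function $h$ of a document with values in $[-1,1]$. The user answers with a bit $Y\in\{\pm1\}$ of mean $\tanh(\epsilon/2)\,h$. This standard randomized response is $\epsilon$-LDP, and $Y/\tanh(\epsilon/2)$ is unbiased for $h$. To estimate the mean of a vector of bounded queries, we rescale them and divide a batch of users evenly among the coordinates. Each user answers once, so every protocol below is $\epsilon$-LDP.

**Global refinement.** Let $\mathcal C\subseteq\mathcal T_V(\lambda')$ be compact and closed under column permutations, where $\lambda'>0$ is a constant. The *target* $\vartheta(\Phi)$ is either $\Phi$ itself or a permutation-invariant Lipschitz function from $\mathcal C$ to $\mathbb R^K$.

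**Definition 2 (Probe).** *A probe of order $\kappa$ at scale $s$ and center $\vartheta_0\in\vartheta(\mathcal C)$ is a vector $h$ of $O(1)$ queries, bounded by $O(1)$, such that*

$$\|\vartheta(\Phi)-\vartheta(\Phi')\|\le Cs^{1-\kappa}\,|\mathbb E_\Phi h-\mathbb E_{\Phi'}h| \tag{1}$$

*whenever $\Phi,\Phi'\in\mathcal C$ have targets within $s$ of $\vartheta_0$. Probes are* available *if they exist, with uniform constants, at all centers and all scales $M^{-1/2}\le s\le\bar s$, for some constant $\bar s>0$.*

**Algorithm 1: Global refinement.** The inputs are $N'$ users, an order $\kappa$ and a final scale $s_*$.

1. Use $N'/2$ users to estimate the law of $(w_1,w_2,w_3)$. Find the best Euclidean fit in $\mathcal C$, and take its target as the center. If $\kappa=1$ or $s_*>\bar s$, return it.
2. Put $s_j=2^js_*$, and let $J$ be the largest index with $s_J\le\bar s$.
3. For $j=J,\dots,0$:
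   - Use $N'/(4(j+1)^2)$ fresh users to estimate the mean of the probe at scale $s_j$ and the current center.
   - Among members of $\mathcal C$ whose targets are within $s_j$ of the center, find the best fit to this mean. Its target is the new center.
4. Return the center.

**Lemma 1.** *Suppose that $\kappa=1$, or that probes of order $\kappa\in[0,1)$ are available. Let $n'=N'\epsilon^2$, and let $s_*\in[M^{-1/2},1]$ satisfy $n's_*^{2\kappa}\ge c$ and $s_*\ge c(n')^{-C}$. Then Algorithm 1 has mean squared error $O(s_*^{2-2\kappa}/n')$. When the target is $\Phi$, the error is measured by $d$.*

A smaller order gives a better rate, so it remains to design probes of small order.

## 4 Design of Probes

The design is guided by a geometric picture. The users' word distributions fill a simplex whose vertices are the topics, and a document locates its own distribution to precision about $M^{-1/2}$. A fraction of order $s^\alpha$ of the users lie within $s$ of a facet. Only a fraction of order $s^{(K-1)\alpha}$ lie within $s$ of a vertex. A collector who has a current model can align a query with a facet. An oscillating query in a generic direction detects only the vertices.

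Let $\psi(x)=1/(1+e^x)$. For a function $f$ on words, let $\bar f=(M-1)^{-1}\sum_{i=2}^Mf(w_i)$.

### Probes with a Prior

First let $V=K$, and let $B_0$ be the current model. The rows $f_1,\dots,f_K$ of $B_0^{-1}$ estimate the topic proportions of a document. The *facet probe* consists of the queries

$$f_j(w_1)\,\psi(\bar f_k/s),\qquad j,k\in[K].$$

It reports on one word, weighted by whether topic $k$ is nearly absent from the rest of the document.

**Lemma 2.** *If $\alpha<1$, facet probes of order $\alpha$ are available for the topic matrix in $\mathcal T_K(\lambda')$.*

Next consider the vocabulary $[K]\times\{\pm1\}$, in which a word is a letter with a sign. Let $B$ be the topic matrix of the letters, and let $\mu_k$ be the mean sign under topic $k$. The class consists of all models with $B\in\mathcal T_K(\lambda')$. The target is $\beta=B^{-\top}\mu$, which expresses a user's mean sign as a linear function of that user's letter probabilities.

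At center $\beta_0$, put $f(j,\sigma)=\sigma-(\beta_0)_j$. The *span probe* consists of the queries

$$\mathbf 1\{w_1\text{ has letter }j\}\,\psi(\bar f/s),\qquad j\in[K],$$

together with the indicators of the values of $(w_1,w_2,w_3)$.

**Lemma 3.** *For every $\alpha>0$, span probes of order $0$ are available for $\beta$.*

### Probes without a Prior

Fix $V$. Choose a set $\Xi$ of $(V-1)\binom K2+V$ unit vectors in $\mathbb R^V$, any $V$ of which are linearly independent. Put $R=\eta/s$ for a small constant $\eta$. The *phase probe* consists of the real and imaginary parts of

$$\mathbf 1\{w_1=v\}\exp\Big(\frac{\mathrm iR}{M}\sum_{i=2}^M\xi_{w_i}\Big),\qquad v\in[V],\ \xi\in\Xi .$$

**Lemma 4.** *If $V$ is fixed and $(K-1)\alpha<1$, phase probes of order $(K-1)\alpha$ are available for the topic matrix in $\mathcal T_V(\lambda)$.*

This probe does not depend on the center. With it, all the queries of Algorithm 1 can be sent in one round.

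### Large Vocabularies

A column-stochastic $K\times V$ matrix $T$ lets users replace each word independently by a random letter. The result is an LDA corpus with topic matrix $T\Phi$.

**Lemma 5.** *There are constants $C_0,\lambda'>0$ with the following property. If $n\ge C_0V^3$, one round with $N/3$ users, each sending one bit, finds a $T$ such that $T\Phi\in\mathcal T_K(\lambda')$ with probability at least $1-Ce^{-cn^{1/3}}$.*

The full interactive protocol first finds $T$. It then estimates $T\Phi$ by Algorithm 1, using facet probes when $\alpha<1$. It recovers the remaining directions by span probes, with signs taken from the rows of a Hadamard matrix.

## 5 Optimal Error

### Limitation of Word-by-Word Mechanisms

Call a protocol *word-by-word* if each user selects $l$ positions independently of the text and gives each selected word to a separate randomizer. That randomizer sees only its word and the public transcript, and has total budget $\epsilon/l$.

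**Proposition 1.** *Every word-by-word protocol has worst-case error at least $c\min\{1,\sqrt{l/n}\}$.*

For such protocols a document is worth $O(1/l)$ words, whatever model is broadcast. The proposition isolates the budget division used in FedLDA. It does not cover FedLDA literally, since that system sends topic labels unperturbed and states an approximate guarantee for each tuple.

### Theoretical Analysis

**Theorem 1 (Interactive protocols).** *In the setting of Section 2, if $n\ge C_0V^3$, then*

$$\mathcal R_{\rm int}\asymp\frac1{\sqrt{nM^{1-a}}}+n^{-1/(2a)}+\frac V{\sqrt{nM}},\qquad a=\min\{\alpha,1\}.$$

*The upper bound is attained with one bit per user and $O(\log n)$ rounds. For fixed $V$, $\mathcal R_{\rm int}\asymp\rho_a$ for all $n\ge1$.*

The last term is the cost of learning the span of the topics, and it equals the one-topic rate. The first two terms are the cost of locating the topics within their span. When $n\ge\max\{C_0V^3,M^a\}$, the vocabulary affects the order of the error only once $V$ exceeds $M^{a/2}$.

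**Theorem 2 (One-round protocols).** *In the setting of Section 2, let $V$ be fixed. If $(K,\alpha)\ne(3,1/2)$, then for all $n\ge1$,*

$$\mathcal R_{\rm one}\asymp\frac1{\sqrt{nM^{1-b}}}+n^{-1/(2b)},\qquad b=\min\{(K-1)\alpha,1\}.$$

*If $(K,\alpha)=(3,1/2)$, then $c/(\sqrt n\log M)\le\mathcal R_{\rm one}\le C/\sqrt n$. The upper bounds are attained with one bit per user.*

We have $b>a$ exactly when $K\ge3$ and $\alpha<1$. Table 2 compares the two rates.

Table 2: Effective length $M_{\rm eff}$, for fixed $V$ and $n\ge M$, up to the logarithmic gap at $(3,1/2)$.

| Dirichlet parameter | Interactive | One round |
|---|---|---|
| $\alpha<1/(K-1)$ | $M^{1-\alpha}$ | $M^{1-(K-1)\alpha}$ |
| $1/(K-1)\le\alpha<1$ | $M^{1-\alpha}$ | $1$ |
| $\alpha\ge1$ | $1$ | $1$ |

The gap persists for arbitrarily long documents. Suppose $(K-1)\alpha<1$ and $M\ge t^{-2}$. Reaching a small error $t$ then takes $n\asymp t^{-2\alpha}$ with feedback, and the $(K-1)$-th power of this without feedback.

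## 6 Related Work

**Latent Dirichlet Allocation Models.** Anandkumar et al. (2014) recover topics from three words per document, and we use their identity for initialization. Without privacy, the role of document length has been studied through posterior contraction (Tang et al. 2014), under anchor-word assumptions (Bing, Bunea, and Wegkamp 2020; Ke and Wang 2024), and for nearly coinciding topics with unknown concentration (Nguyen and Ho 2026). The $\ell_1$ conditioning assumption and its bounded left inverse come from Kleinberg and Sandler (2004) and Arora et al. (2016). Private training methods include FedLDA, the local method of Zhao et al. (2019), and the central method of DeCarolis et al. (2020). We know of no earlier matching bounds for locally private topic estimation as a function of $M$.

**User-Level Local Differential Privacy.** The closest result is the one-topic rate $V/\sqrt{nM}$ of Acharya, Liu, and Sun (2023), attained in one round when $n\ge CV\log M$. We borrow their plan of localizing and then inverting the mean of a threshold query. We also borrow their Hadamard reduction, which builds on Acharya and Sun (2019). Kent, Berrett, and Yu (2024) study error floors for very large local samples, and also treat users drawn from a finite mixture. In LDA the users' distributions form a continuum, and the mass near its boundary determines the rate.

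**Interaction and Lower Bounds.** Interaction is known to help in learning problems (Kasiviswanathan et al. 2011) and in estimating quadratic functionals (Butucea, Rohde, and Steinberger 2023). Periodic queries at several scales appear in private Gaussian estimation (Joseph et al. 2019a). Total variation governs many private rates (Duchi, Jordan, and Wainwright 2018; Rohde and Steinberger 2020). Lemma 7 below collects known types of information inequality (Joseph et al. 2019b; Barnes, Chen, and Özgür 2020), with a proof for completeness. Our one-round analysis uses a classical generating function for Dirichlet averages (Carlson 1977). It is also inspired by the average Fourier decay of polyhedra (Brandolini, Colzani, and Travaglini 1997).

## 7 Conclusion

For well-conditioned LDA with a fixed vocabulary, known $\alpha$ and $\epsilon\le1$, long documents improve the locally private minimax rate exactly when $\alpha<1$. With three or more topics, the full improvement requires feedback to the users.

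These are worst-case statistical results. We have not tracked the dependence on $K$ or made the collector's fitting steps computationally efficient. We leave open the case of large $\epsilon$, the one-round dependence on $V$, the logarithmic gap at $(3,1/2)$, and whether the condition $n\ge C_0V^3$ can be weakened.

## References

Acharya, J.; Liu, Y.; and Sun, Z. 2023. Discrete distribution estimation under user-level local differential privacy. In *AISTATS*.

Acharya, J., and Sun, Z. 2019. Communication complexity in locally private distribution estimation and heavy hitters. In *ICML*.

Anandkumar, A.; Ge, R.; Hsu, D.; Kakade, S. M.; and Telgarsky, M. 2014. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15.

Arora, S.; Ge, R.; Koehler, F.; Ma, T.; and Moitra, A. 2016. Provable algorithms for inference in topic models. In *ICML*.

Barnes, L. P.; Chen, W.-N.; and Özgür, A. 2020. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1.

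Bing, X.; Bunea, F.; and Wegkamp, M. 2020. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli* 26.

Blei, D. M.; Ng, A. Y.; and Jordan, M. I. 2003. Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.

Brandolini, L.; Colzani, L.; and Travaglini, G. 1997. Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* 35.

Butucea, C.; Rohde, A.; and Steinberger, L. 2023. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Ann. Statist.* 51.

Carlson, B. C. 1977. *Special Functions of Applied Mathematics*. Academic Press.

DeCarolis, C.; Ram, M.; Esmaeili, S. A.; Wang, Y.-X.; and Huang, F. 2020. An end-to-end differentially private latent Dirichlet allocation using a spectral algorithm. In *ICML*.

Duchi, J. C.; Jordan, M. I.; and Wainwright, M. J. 2018. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113.

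Gill, R. D., and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Joseph, M.; Kulkarni, J.; Mao, J.; and Wu, Z. S. 2019a. Locally private Gaussian estimation. In *NeurIPS*.

Joseph, M.; Mao, J.; Neel, S.; and Roth, A. 2019b. The role of interactivity in local differential privacy. In *FOCS*.

Kasiviswanathan, S. P.; Lee, H. K.; Nissim, K.; Raskhodnikova, S.; and Smith, A. 2011. What can we learn privately? *SIAM J. Comput.* 40.

Ke, Z. T., and Wang, M. 2024. Using SVD for topic modeling. *J. Amer. Statist. Assoc.* 119.

Kent, A.; Berrett, T. B.; and Yu, Y. 2024. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

Kleinberg, J., and Sandler, M. 2004. Using mixture models for collaborative filtering. In *STOC*.

Kruskal, J. B. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.

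Nguyen, V., and Ho, N. 2026. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Rohde, A., and Steinberger, L. 2020. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48.

Tang, J.; Meng, Z.; Nguyen, X.; Mei, Q.; and Zhang, M. 2014. Understanding the limiting factors of topic modeling via posterior contraction analysis. In *ICML*.

Wang, Y.; Tong, Y.; and Shi, D. 2020. Federated latent Dirichlet allocation: A local differential privacy based framework. In *AAAI*.

Zhao, F.; Ren, X.; Yang, S.; and Yang, X. 2019. On privacy protection of latent Dirichlet allocation model training. In *IJCAI*.

---

# Supplementary Material

We write $e_k$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. For a word distribution $p$, $\mathbb E_p$ denotes expectation over independent words drawn from $p$.

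## A Proof of Lemma 1

By Hoeffding's inequality, the estimate $\hat m$ from a batch of $N''$ users satisfies

$$\Pr[|\hat m-\mathbb E_\Phi h|>t]\le C\exp(-cN''\epsilon^2t^2). \tag{2}$$

Group sizes are rounded down, and an empty group estimates zero. This affects only the constants.

**Initialization.** Let $P^3_\Phi$ be the law of the first three words. We claim that on $\mathcal T_V(\lambda')$,

$$d(\Phi,\Phi')\le C|P^3_\Phi-P^3_{\Phi'}|. \tag{3}$$

For known $\alpha$, the tensor $\mathcal S(\Phi)=\sum_k\phi_k^{\otimes3}$ is a fixed polynomial function of $P^3_\Phi$ (Anandkumar et al. 2014, Theorem 3.5). For linearly independent $\phi_k$, this tensor determines them up to order (Kruskal 1977).

The differential of $\mathcal S$ is also injective. Suppose it vanishes in the direction $(\delta_1,\dots,\delta_K)$, and take $f_k$ with $f_k\cdot\phi_j=\mathbf 1\{j=k\}$. Contracting twice with $f_k$ gives $\delta_k+2(f_k\cdot\delta_k)\phi_k=0$. A third contraction gives $f_k\cdot\delta_k=0$, so $\delta_k=0$.

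If (3) failed, there would be a sequence of pairs with $|\mathcal S(\Phi)-\mathcal S(\Phi')|/d(\Phi,\Phi')\to0$. After optimal relabeling and passing to a subsequence, both members converge to the same matrix, by compactness and uniqueness. A limit of their normalized differences would lie in the kernel of the differential. This contradiction proves (3).

By (2) and (3), the initial error exceeds $t$ with probability at most $Ce^{-cn't^2}$. This settles the cases $\kappa=1$ and $s_*>\bar s$. If the target is $\Phi$, relabel the true topics to match the initial estimate. By symmetry of the Dirichlet law, the law of the remaining documents is unchanged.

**Refinement.** We may assume that $n'$ is large, since otherwise $s_*\ge c$ and the claim is trivial. As $s_J>\bar s/2$, the initial center is within $s_J$ of the truth except with probability $Ce^{-cn'}$.

Suppose stage $j$ starts within $s_j$ of the truth. The truth is then feasible in the fit, so (1) bounds the new error by $Cs_j^{1-\kappa}|\hat m-\mathbb E_\Phi h|$. Say that stage $j\ge1$ *fails* if the new error exceeds $s_j/2$. Put $X=n's_*^{2\kappa}$. By (2), failure has probability at most $C\exp(-cX4^{\kappa j}/(j+1)^2)$.

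Stage $i$ always moves the center by at most $s_i$. A first failure at stage $j$ therefore leaves a final error of at most $3s_j$. If there is no failure, (2) applies to stage $0$. The mean squared error is thus at most

$$Ce^{-cn'}+Cs_*^2\sum_{j=1}^J4^j\exp\Big(-\frac{cX4^{\kappa j}}{(j+1)^2}\Big)+\frac{Cs_*^2}{X}.$$

For $\kappa>0$, use $e^{-x}\le C_mx^{-m}$ with $m>1/\kappa$, together with $X\ge c$. The sum is then $O(1/X)$. For $\kappa=0$, the same bound follows from $X=n'$ and $J=O(\log n')$. The first term is $O(s_*^2/X)$ because $s_*\ge c(n')^{-C}$. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 6.** *Let $f=O(1)$ and $M^{-1/2}\le s\le1$, and put $g(p)=\mathbb E_p\psi(\bar f/s)$. There is a function $\omega\ge0$ such that, for every $v$ with coordinate sum zero,*

$$\partial_vg(p)=-\frac{f\cdot v}{s}\,\omega(p)+O\big(\|v\|_1e^{-f\cdot p/s}\big).$$

*Moreover $g(p),\omega(p)\le Ce^{-f\cdot p/s}$, and $\omega(p)\ge c$ whenever $f\cdot p=O(s)$.*

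*Proof.* Put $L=M-1$, so that $Ls^2\ge2/3$. Let $Z$ be the sum of $f/(Ls)$ over $L-1$ independent words. Differentiating the product law gives

$$\partial_vg(p)=L\sum_wv_w\,\mathbb E_p\,\psi\Big(Z+\frac{f(w)}{Ls}\Big).$$

We have $|\psi(x)|,|\psi'(x)|,|\psi''(x)|\le e^{-x}$ and $\psi'<0$. Expand about $Z$. The constant term cancels, and the linear term is the stated one with $\omega=\mathbb E_p|\psi'(Z)|$. The remainder is $O(\|v\|_1\mathbb E_pe^{-Z})$.

The variable $Z$ has mean $f\cdot p/s+O(1)$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $O(1)$, which gives the upper bounds. If $f\cdot p=O(s)$, then $|Z|\le C$ with probability at least $1/2$, which gives the lower bound. ∎

**Proof of Lemma 2.** Let $B,B'$ be within $s$ of $B_0$, and put $\Delta=B_0^{-1}(B'-B)$. The columns of $\Delta$ sum to zero, so

$$\sum_k\sum_{j\ne k}\Delta_{kj}^2\ge c|\Delta|^2. \tag{4}$$

Along the segment $B_t=B+t(B'-B)$, let $y=B_0^{-1}B_t\theta=\theta+O(s)$. The probe has means $m_{kj}(t)=\mathbb E[y_j\,g_k(B_t\theta)]$. Here $g_k$ and $\omega_k$ are the functions of Lemma 6 for $f_k$, and $f_k\cdot B_t\theta=y_k$. Since $(\Delta y)_k=(\Delta\theta)_k+O(s|\Delta|)$, that lemma gives

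$$-\sum_{k,j}\Delta_{kj}m_{kj}'(t)=\frac1s\sum_k\mathbb E\big[(\Delta\theta)_k^2\,\omega_k(B_t\theta)\big]+O\Big(|\Delta|^2\sum_k\mathbb Ee^{-\theta_k/s}\Big).$$

Each $\theta_k$ has law $\mathrm{Beta}(\alpha,(K-1)\alpha)$. Hence $\mathbb Ee^{-\theta_k/s}\le Cs^\alpha$ and $\Pr[\theta_k\le s]\ge cs^\alpha$.

Write $\theta=\theta_ke_k+(1-\theta_k)\theta^{(k)}$. The vector $\theta^{(k)}$ is independent of $\theta_k$, and has a positive definite second-moment matrix on the coordinates other than $k$. On the event $\theta_k\le s$, we have $\omega_k\ge c$ and $(\Delta\theta)_k=(\Delta\theta^{(k)})_k+O(s|\Delta|)$. By (4), for small $\bar s$,

$$-\sum_{k,j}\Delta_{kj}m'_{kj}(t)\ge(cs^{\alpha-1}-Cs^\alpha)|\Delta|^2\ge c's^{\alpha-1}|\Delta|^2 .$$

Integrating and applying Cauchy–Schwarz gives $|m(1)-m(0)|\ge c's^{\alpha-1}|\Delta|$. Since $\|B'-B\|\le C|\Delta|$, this proves (1). ∎

**Proof of Lemma 3.** The class is compact and contained in $\mathcal T_{2K}(\lambda')$. On it, $\beta$ is bounded, Lipschitz and permutation invariant.

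Take models $\Psi,\Psi'$ whose targets $\beta,\beta'$ are within $s$ of $\beta_0$. Relabel them so that $\|\Psi-\Psi'\|=d(\Psi,\Psi')=:\delta$. Put $\gamma=\Psi^\top f=B^\top(\beta-\beta_0)$, and define $\gamma'$ likewise. Both vectors are $O(s)$. Hence $f\cdot\Psi_t\theta=O(s)$ along the whole segment $\Psi_t$ from $\Psi$ to $\Psi'$.

The first $K$ queries have mean $m(t)=\mathbb E[B_t\theta\,g(\Psi_t\theta)]$, where $B_t=B+O(\delta)$. Lemma 6 gives

$$m(1)-m(0)=-s^{-1}B\,\Omega\,(\gamma'-\gamma)+O(\delta),\qquad \Omega=\int_0^1\mathbb E[\theta\theta^\top\omega(\Psi_t\theta)]\,dt\succeq cI .$$

Also $\gamma'-\gamma=B'^\top(\beta'-\beta)+O(s\delta)$. Therefore

$$|\beta'-\beta|\le Cs\,\big(|m(1)-m(0)|+\delta\big).$$

By (3), the three-word indicators control $\delta$. This proves (1) with $\kappa=0$. ∎

## C Proof of Lemma 4

Here $b=(K-1)\alpha<1$, so $\alpha<1$. Put $r=R/M$. Since $s\ge M^{-1/2}$, we have $R^2/M\le\eta^2$ and $r\le\eta s$. We first choose $\eta$ small. We then choose $\bar s$ so small that $R$ is large and $r$ is small.

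Let $\Phi,\Phi'$ be within $s$ of the center $\Phi^0$, and put $\Delta=\Phi'-\Phi$.

**A good direction.** Any $V$ members of $\Xi$ form a basis. So there is a $c_0>0$ such that, for each $v$ with $\|v\|_1\ge2\lambda$, at most $V-1$ members satisfy $|\xi\cdot v|<c_0$. Thus at least $V$ members satisfy

$$|\xi\cdot(\phi_j^0-\phi_k^0)|\ge c_0\quad\text{for all }j\ne k .$$

One of these also satisfies $|\Delta^\top\xi|\ge c\|\Delta\|$. Fix that $\xi$.

Define

$$z_k(\Phi)=\sum_w\phi_k(w)e^{\mathrm ir\xi_w},\qquad H(z)=\mathbb E(\theta\cdot z)^M,\qquad\gamma(z)=\nabla H(z)/M .$$

The $V$ complex queries for $\xi$ have mean

$$m(\Phi)=\mathbb E\big[\Phi\theta\,(\theta\cdot z(\Phi))^{M-1}\big]=\Phi\,\gamma(z(\Phi)).$$

Let $z^0=z(\Phi^0)$, and let $D$ be the polydisc of radius $c_0r/4$ about $z^0$. Since $z_k^0=1+\mathrm ir\,\xi\cdot\phi_k^0+O(r^2)$, every $z\in D$ satisfies

$$|z_j/z_k-1|\le Cr,\qquad|\mathrm{Im}(z_j/z_k)|\ge cr\qquad(j\ne k). \tag{5}$$

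**An expansion over the vertices.** Write $(x)_M$ for the rising factorial. The Dirichlet moment formula gives

$$H(z)=\frac{M!}{(K\alpha)_M}\,[u^M]\prod_k(1-uz_k)^{-\alpha}.$$

By (5), the branch cuts $\{x/z_k:x\ge1\}$ are disjoint. Deform Cauchy's coefficient integral onto these cuts. The small circles at their endpoints contribute nothing in the limit because $\alpha<1$, and neither does the large circle. The $k$-th cut contributes

$$\frac{\sin\pi\alpha}{\pi}\,z_k^M\int_1^\infty(x-1)^{-\alpha}x^{-M-1}\prod_{j\ne k}(1-xz_j/z_k)^{-\alpha}\,dx .$$

Let $X$ have density proportional to $(x-1)^{-\alpha}x^{-M-1}$ on $(1,\infty)$. Beta integrals give $\mathbb E(X-1)=(1-\alpha)/(M+\alpha-1)$ and

$$H(z)=\sum_kz_k^MA_k(z),\qquad A_k(z)=\frac{(\alpha)_M}{(K\alpha)_M}\,\mathbb E\prod_{j\ne k}(1-Xz_j/z_k)^{-\alpha}. \tag{6}$$

By (5), $|1-xz_j/z_k|\ge cr$ for all real $x$. Hence each $A_k$ is holomorphic on $D$. The product in (6) has modulus of order $r^{-b}$ at $x=1$, and its derivative in $x$ is $O(r^{-b-1})$. Its expectation therefore differs from its value at $1$ by $O(r^{-b}/R)$.

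The prefactor in (6) has order $M^{-b}$. So $|A_k|\asymp R^{-b}$ on $D$ once $R$ is large. On the polydisc of half the radius, Cauchy's estimates give

$$|\nabla A_k|\le CR^{-b}/r,\qquad|\nabla^2A_k|\le CR^{-b}/r^2 .$$

**Inversion.** Both $z=z(\Phi)$ and $z'=z(\Phi')$ lie in the closed polydisc $U$ of radius $sr=\eta/M$ about $z^0$. For small $\bar s$, the estimates above apply on $U$.

Since $\cos r\le|z_k^0|\le1$, we have $1/2\le|z_k^0|^M\le1$. On $U$,

$$z_k^{M-2}=(z_k^0)^{M-2}(1+O(\eta)),\qquad A_k(z)=A_k(z^0)+O(sR^{-b}).$$

Differentiating (6) now shows that, on $U$,

$$|\gamma|\le CR^{-b},\qquad\nabla\gamma=MR^{-b}\big(\Lambda+O(\eta+1/R)\big).$$

Here $\Lambda$ is the constant diagonal matrix with entries $(1-1/M)(z_k^0)^{M-2}R^bA_k(z^0)$, whose moduli have order one. Integrating along the segment from $z$ to $z'$ gives

$$|\gamma(z')-\gamma(z)|\ge cMR^{-b}|z'-z|.$$

Furthermore $z'-z=\mathrm ir\Delta^\top\xi+O(r^2\|\Delta\|)$, so $|z'-z|\ge cr\|\Delta\|$. Finally,

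$$m(\Phi')-m(\Phi)=\Phi'\big(\gamma(z')-\gamma(z)\big)+\Delta\gamma(z).$$

As $\Phi'$ is well conditioned, the norm of this vector is at least

$$(cR^{1-b}-CR^{-b})\|\Delta\|\ge c's^{b-1}\|\Delta\|.$$

This proves (1). ∎

## D Proofs of Lemma 5 and the Upper Bounds

**Proof of Lemma 5.** The law of $(w_1,w_2)$ is the matrix $S=\Phi\Sigma\Phi^\top$, where $\Sigma=\mathbb E\theta\theta^\top\succ0$. Give each user independent public uniform sign vectors $\sigma,\sigma'\in\{\pm1\}^V$, and ask the query $\sigma_{w_1}\sigma'_{w_2}$. Let $\hat S$ be the average of $\sigma\sigma'^\top Y/\tanh(\epsilon/2)$ over the users. It is unbiased for $S$.

Put $\|A\|_\square=\max_{f,g\in[-1,1]^V}f^\top Ag$. For fixed sign vectors $f,g$, each summand of $f^\top\hat Sg$ has sub-exponential norm $O(V/\epsilon)$. Bernstein's inequality and a union bound give, for a small constant $\eta$,

$$\Pr[\|\hat S-S\|_\square>\eta]\le2\cdot4^Ve^{-cn/V^2}\le2e^{-c'n^{1/3}},$$

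provided $C_0$ is large enough.

Choose $\Phi^0\in\mathcal T_V(\lambda)$ to minimize $\|\Phi^0\Sigma\Phi^{0\top}-\hat S\|_\square$. By Hahn–Banach, $\Phi^0$ has a left inverse $F$ whose entries are bounded by $1/\lambda$. Replace its last row by $\mathbf 1^\top$ minus the sum of the other rows. It remains a left inverse, its columns sum to one, and its entries are bounded by $K/\lambda$.

When $\|\hat S-S\|_\square\le\eta$, we get $(F\Phi)\Sigma(F\Phi)^\top=\Sigma+O(\eta)$. For small $\eta$, the least singular value of $F\Phi$ is therefore at least a constant. Set

$$\zeta=\lambda/(2K^2),\qquad T=\zeta F+(1-\zeta)\mathbf 1\mathbf 1^\top/K .$$

This matrix is column-stochastic, and $T\Phi=(\zeta I+(1-\zeta)\mathbf 1\mathbf 1^\top/K)F\Phi$. The first factor has least singular value $\zeta$, so $T\Phi\in\mathcal T_K(\lambda')$ for a constant $\lambda'$. ∎

**Upper bound in Theorem 1.** Use a third of the users to find $T$, and condition on $B=T\Phi\in\mathcal T_K(\lambda')$.

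The second third convert their words to letters and run Algorithm 1 with $\kappa=a$ and $s_*=s(a)$. Lemmas 1 and 2 give a stochastic matrix $\hat B$ with $\mathbb E\,d(\hat B,B)\le C\rho_a$.

Let $W$ consist of $V$ columns of a Hadamard matrix of order $V'\in[V,2V)$, so that $W^\top W=V'I$. Divide the last third of the users into $V'$ groups. Group $i$ replaces each word $w$ by a letter drawn from column $w$ of $T$, with the sign $W_{iw}$. Let $\beta_i$ be its target, and let $G$ be the matrix with rows $\beta_i^\top$. Then $W\Phi=GB$, and hence

$$\Phi=DB,\qquad D=W^\top G/V',\qquad\|D\|=\|\Phi B^{-1}\|\le1/\lambda' .$$

The groups run Algorithm 1 in parallel with span probes and $s_*=s(a)$. Each has $n'\asymp n/V\ge n^{2/3}$, so Lemma 1 applies and gives

$$\mathbb E|\hat\beta_i-\beta_i|^2\le CVs(a)^2/n .$$

Put $\hat D=W^\top\hat G/V'$. Since $\|W^\top x/V'\|_1\le|x|$, we have $\mathbb E\|\hat D-D\|\le CVs(a)/\sqrt n$. For $\hat\Phi=\hat D\hat B$,

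$$\mathbb E\,d(\hat\Phi,\Phi)\le\mathbb E\|\hat D-D\|+\|D\|\,\mathbb E\,d(\hat B,B)\le C\Big(\frac V{\sqrt{nM}}+\rho_a\Big).$$

The last step uses $V\le\sqrt n$.

Project each column of $\hat\Phi$ onto the probability simplex in $\ell_1$. This at most doubles the loss and bounds it by $2$. Failure in Lemma 5 then contributes $O(e^{-cn^{1/3}})=O(\rho_a)$. The number of rounds is $O(1+\log(1/s(a)))=O(\log n)$.

For fixed $V$, we have $V/\sqrt{nM}=O(\rho_a)$. In the remaining range $n<C_0V^3$, the bound is trivial because $\rho_a\ge c$. ∎

**Upper bound in Theorem 2.** Run Algorithm 1 with $\kappa=b$ and $s_*=s(b)$, using phase probes if $b<1$. All queries and batch sizes are fixed in advance. Lemmas 1 and 4 give error $O(\rho_b)$. ∎

## E Proofs of the Lower Bounds

### Information in a Transcript

**Lemma 7.** *Consider an $\epsilon$-LDP protocol with $\epsilon\le1$ and independent inputs from a finite set. The transcript includes the public seed.*

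1. *Changing the input laws from $P_i$ to $P_i'$ gives transcript divergence $\mathrm{KL}\le C\epsilon^2\sum_i\mathrm{TV}(P_i,P_i')^2$.*
2. *If the inputs are i.i.d. from a smooth positive family with Fisher information at most $\iota I$, the transcript's Fisher information has trace at most $Cn\iota$.*
3. *For a one-round protocol and a random pair $(P,P')$ of common input laws, $\mathbb E\,\mathrm{KL}\le Cn\sup_{\|h\|_\infty\le1}\mathbb E(Ph-P'h)^2$. The supremum is over nonrandom $h$.*

*Proof.* Condition on the seed. For a single $\epsilon$-LDP channel $Q$, fix an input $x_0$ and put

$$\pi(y)=Q(y\mid x_0),\qquad h_y(x)=\frac{Q(y\mid x)/\pi(y)-1}{e^\epsilon-1}\in[-1,1].$$

Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(QP\,\|\,QP')\le e^\epsilon(e^\epsilon-1)^2\sum_y\pi(y)(Ph_y-P'h_y)^2. \tag{7}$$

Neither $\pi$ nor $h_y$ depends on $(P,P')$. Averaging and summing over the users proves part 3.

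For a general protocol, $\Pr[\tau\mid x]=\prod_iq_i(\tau,x_i)$. For each possible transcript, privacy forces $q_i(\tau,x)\le e^\epsilon q_i(\tau,x')$. The log-likelihood ratio of the transcript is

$$\sum_i\log\frac{P_iq_i(\tau,\cdot)}{P_i'q_i(\tau,\cdot)} .$$

The expectation of the $i$-th term is the divergence caused by changing only user $i$'s law. The map from that user's input to the transcript is an $\epsilon$-LDP channel, so (7) proves part 1.

For part 2, let $S$ be the score of one input. The score of the transcript is $\sum_i\mathbb E[S(x_i)\mid\tau]$. The inputs remain independent given $\tau$, so each cross term in its expected squared norm equals $\mathbb E[S(x_i)\cdot S(x_j)]=0$. The posterior of $x_i$ has density $L\in[e^{-\epsilon},e^\epsilon]$ relative to its prior. For every unit vector $u$,

$$|u\cdot\mathbb E[S(x_i)\mid\tau]|=|\mathbb E[(u\cdot S)(L-1)]|\le(e^\epsilon-1)\sqrt\iota .$$

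Summing the squared norms proves part 2. ∎

### A Common Base Model

Partition the vocabulary into $K$ blocks of size at least $V/(2K)$. Let $\phi_k^\circ$ be the average of the uniform law on the vocabulary and the uniform law on block $k$. Summing $\Phi^\circ x$ over each block gives

$$\|x\|_1\le2\|\Phi^\circ x\|_1+|\mathbf 1^\top x|\le3\|\Phi^\circ x\|_1 .$$

So every topic matrix within $1/12$ of $\Phi^\circ$ belongs to $\mathcal T_V(\lambda)$. Distinct columns of $\Phi^\circ$ are at $\ell_1$ distance $1$, so $d(\Phi,\Phi')=\|\Phi-\Phi'\|$ in this neighborhood. All the models below lie in it and have entries at least $1/(4V)$.

For $\|h\|_\infty\le1$ and $\sum_wv_w=0$, Cauchy–Schwarz applied to the score gives

$$|\partial_v\mathbb E_ph|\le\Big(M\sum_wv_w^2/p_w\Big)^{1/2}. \tag{8}$$

For $0<c\le1$, the definition of $\rho_\kappa$ gives

$$t=c\rho_\kappa\quad\Longrightarrow\quad n\min\{t^{2\kappa},\,t^2M^{1-\kappa}\}\le c^{2\kappa}. \tag{9}$$

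We use Le Cam's bound in the following form. If two models at distance $t$ have transcript divergence at most $1/2$, every estimator has error at least $t/4$ on one of them.

### Lower Bound in Theorem 1

**The term $\rho_a$, for all $n\ge1$.** Put $v=\phi_1^\circ-\phi_2^\circ$ and $t_0=1/(12K)$. For $0\le t\le t_0$, let $\Phi_t=\Phi^\circ+tv\mathbf 1^\top$. Then $d(\Phi_t,\Phi_0)=t$ and

$$\Phi_t\theta=\Phi^\circ\big(\theta+t(e_1-e_2)\big).$$

Translating the $\mathrm{Beta}(\alpha,\alpha)$ law by $u$ changes it by $O(|u|^a)$ in total variation. For $\alpha\ge1$, this holds because the density has bounded variation. For $\alpha<1$, the mass within $2|u|$ of the endpoints is $O(|u|^\alpha)$, and integrating the derivative elsewhere gives the same order.

The ratio $\theta_1/(\theta_1+\theta_2)$ has this Beta law, independently of $\theta_3,\dots,\theta_K$. Also $\mathbb E(\theta_1+\theta_2)^{-a}<\infty$, because $a<2\alpha$. Consequently

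$$\mathrm{TV}\big(\theta+t(e_1-e_2),\ \theta+t'(e_1-e_2)\big)\le C|t-t'|^a. \tag{10}$$

Fix $\|h\|_\infty\le1$, and let $G(t)=\mathbb E_{\Phi_t}h$. Both $G(t)$ and $G'(t)$ are expectations of fixed functions of $\theta+t(e_1-e_2)$. These functions are bounded by $1$ and, by (8), by $C\sqrt M$. Thus (10) gives

$$|G(t)-G(t')|\le C|t-t'|^a,\qquad|G'(t)-G'(t')|\le C\sqrt M\,|t-t'|^a .$$

Each $t\in[0,t_0]$ lies in a subinterval of length $t_0/\sqrt M$. By the first inequality and the mean value theorem, $|G'|\le CM^{(1-a)/2}$ somewhere in that subinterval. The second inequality extends this bound to $t$. Taking the supremum over $h$, the document laws satisfy

$$\mathrm{TV}(P_{\Phi_t},P_{\Phi_0})\le C\min\{t^a,\,tM^{(1-a)/2}\}.$$

Take $t=c\rho_a$ with $c$ small. Lemma 7(1), (9) and Le Cam's bound give $\mathcal R_{\rm int}\ge c'\rho_a$.

**The vocabulary term.** Put $q=\lfloor V/2\rfloor$ and $\delta=1/(12\sqrt{nM})\le1/(12V)$. For $u\in[-\delta,\delta]^q$, obtain $\Phi_u$ by adding $(u_1,-u_1,\dots,u_q,-u_q)$ to every column of $\Phi^\circ$, with a final zero if $V$ is odd.

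Even if $\theta$ is revealed, one document has Fisher information at most $8MV\cdot I$. Give the coordinates of $u$ independent densities $\delta^{-1}\cos^2(\pi u_j/(2\delta))$, each of information $\pi^2/\delta^2$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error below by $q^2$ divided by the sum of the traces of the expected and prior information matrices. With Lemma 7(2), it gives

$$\mathbb E|\hat u-u|^2\ge\frac{q^2}{CnMV+q\pi^2/\delta^2}\ge cq\delta^2 .$$

Given $\hat\Phi$, choose $\hat u$ in the cube to minimize $d(\hat\Phi,\Phi_{\hat u})$. Since $d(\Phi_{\hat u},\Phi_u)=2\|\hat u-u\|_1$,

$$d(\hat\Phi,\Phi_u)\ge\|\hat u-u\|_1\ge|\hat u-u|^2/(2\delta).$$

Hence $\mathcal R_{\rm int}\ge c'q\delta\asymp V/\sqrt{nM}$. ∎

### Proof of Proposition 1

Use the models $\Phi_0$ and $\Phi_t$ above. Condition on the selected positions and on all topic proportions, whose laws agree under the two models. The $Nl$ selected words are then independent, and the law of each changes by at most $t$ in total variation.

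Treat each word as a user with budget $\epsilon/l$. Lemma 7(1) and convexity give

$$\mathrm{KL}\le CNl(\epsilon/l)^2t^2=Cnt^2/l .$$

Apply Le Cam's bound with $t=c\min\{1,\sqrt{l/n}\}$. ∎

### Lower Bound in Theorem 2

If $K=2$, then $a=b$ and the interactive bound applies. Assume $K\ge3$, and first exclude $(K,\alpha)=(3,1/2)$.

**Near-collisions of topic proportions.** For independent Dirichlet vectors $\theta,\theta'$, we claim that

$$\Pr[\|\theta-\theta'\|_\infty\le x]\le Cx^{2b}. \tag{11}$$

It suffices to take $x\le1/(2K)$. On this event, some coordinate is at least $1/(2K)$ in both vectors. On that region, the density of the other coordinates of either vector is at most $C\prod_ju_j^{\alpha-1}$. The probability is therefore at most $CI(x)^{K-1}$, where

$$I(x)=\iint_{\substack{u,v\in[0,1]\\|u-v|\le x}}(uv)^{\alpha-1}\,du\,dv\le Cx^{2\alpha}+Cx\int_x^1u^{2\alpha-2}\,du .$$

The two terms correspond to $\min\{u,v\}\le x$ and to its complement. Thus $I(x)$ is $O(x^{2\alpha})$ for $\alpha<1/2$, $O(x\log(e/x))$ for $\alpha=1/2$, and $O(x)$ for $\alpha>1/2$. Each case gives (11), using $K\ge4$ when $\alpha=1/2$.

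**A random pair of models.** Let $E=\{x\in\mathbb R^V:\sum_wx_w=0\}$. Fix a smooth probability density $\mu$ on $E$, supported in the ball of radius $\delta=1/(36V)$. Draw $u_0,\dots,u_K$ independently from $\mu$, and let $U=(u_1,\dots,u_K)$. For a fixed unit vector $v\in E$ and $0<t\le\delta$, put

$$\Phi=\Phi^\circ+U+u_0\mathbf 1^\top,\qquad\Phi'=\Phi+tv\mathbf 1^\top .$$

Both models lie in the base neighborhood, and $d(\Phi,\Phi')\ge t$.

Identify the hyperplane of vectors summing to one with $E$, by subtracting the uniform vector. Let $\nu_U$ be the law of $(\Phi^\circ+U)\theta$. Since $|\hat\mu(\xi)|\le\min\{1,C(1+|\xi|)^{-3}\}$,

$$\mathbb E_U|\hat\nu_U(\xi)|^2\le\mathbb E\prod_k\big|\hat\mu((\theta_k-\theta_k')\xi)\big|\le C\,\mathbb E\big(1+|\xi|\,\|\theta-\theta'\|_\infty\big)^{-3}\le C(1+|\xi|)^{-2b}. \tag{12}$$

The last step sums (11) over dyadic scales, using $2b<3$.

**The sensitivity of a fixed query.** Fix $\|h\|_\infty\le1$. Take a smooth cutoff $\chi$ that equals one where $\min_wp_w\ge1/(4V)$ and vanishes where $\min_wp_w\le1/(8V)$. Put $g(p)=\chi(p)\,\mathbb E_ph$, extended by zero. By (8) and Plancherel's theorem,

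$$\int_E(1+|\xi|^2/M)\,|\hat g(\xi)|^2\,d\xi\le C. \tag{13}$$

We have

$$\mathbb E_{\Phi'}h-\mathbb E_\Phi h=\int\big[g(p+u_0+tv)-g(p+u_0)\big]\,\nu_U(dp).$$

Square this identity, bound the density of $u_0$ by a constant, and apply Plancherel's theorem in $u_0$. Averaging over $U$ and using (12) and (13) gives

$$\begin{aligned}\mathbb E(\mathbb E_{\Phi'}h-\mathbb E_\Phi h)^2&\le C\int_E|\hat g(\xi)|^2\,|e^{\mathrm it\xi\cdot v}-1|^2\,\mathbb E_U|\hat\nu_U(\xi)|^2\,d\xi\\&\le C\sup_{x>0}\frac{\min\{1,t^2x^2\}\,x^{-2b}}{1+x^2/M}\\&\le C\min\{t^{2b},\,t^2M^{1-b}\}.\end{aligned}$$

The last step uses $\min\{1,t^2x^2\}\le(tx)^{2b}$ and $(x^2/M)^{1-b}\le1+x^2/M$.

Take $t=c\rho_b$ with $c$ small. By Lemma 7(3) and (9), every one-round protocol has average transcript divergence at most $1/2$. Some pair in the support therefore has divergence at most $1/2$, and Le Cam's bound gives $\mathcal R_{\rm one}\ge c'\rho_b$.

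**The case $(K,\alpha)=(3,1/2)$.** The bound in (11) becomes $Cx^2\log^2(e/x)$. The bound in (12) becomes $C(1+|\xi|)^{-2}\log^2(2+|\xi|)$. The average squared sensitivity is then at most

$$Ct^2\sup_{x>0}\frac{\log^2(2+x)}{1+x^2/M}\le Ct^2\log^2M .$$

Taking $t=c/(\sqrt n\log M)$ completes the proof. ∎
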